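# Gain-scheduling versus polynomial feedback for bilinear systems: Sharp bounds on the certified radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much larger a design region can be certified for a discrete-time bilinear system by rational, gain-scheduled state feedback than by linear or polynomial feedback. We consider stabilizable systems, quadratic Lyapunov functions, and ellipsoidal design regions of fixed shape centered at the origin. First, we derive linear matrix inequalities, of size linear in $d$, which hold if and only if some division-free controller with $d$ layers passes the Kronecker-multiplier test. Such controllers are polynomials of degree at most $d$. We then prove that gain-scheduling enlarges their certified radius by at most the factor $e^{h/d}$, where $e^h$ is the Mahler measure of the minimal polynomial of the drift matrix. The factor is optimal for every linear part of the system. Further, for single-input systems, polynomial controllers that need not pass the multiplier test reduce the worst-case factor to $\cosh((h+O(\ln(h+2)))/d)$, and we give a weaker quadratic rate for multiple inputs. An example shows that these bounds on the design region do not extend to the ellipsoidal region of attraction inside it.

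## I. INTRODUCTION

Bilinear systems arise from physical models and as Koopman surrogates of nonlinear dynamics, see the tutorial [2]. A common way to control them is to confine the state in the bilinear term to a design region and to treat it as an uncertainty. This leads to linear matrix inequalities (LMIs) for linear state feedback [3]. Strässer, Berberich, and Allgöwer [1] extended the approach by Kronecker-structured multipliers and by gain-scheduling, which yields a rational controller. In one of their examples, scheduling does not enlarge the feasible region at all. In another, it raises the squared radius from $0.28$ to $0.35$. We ask what governs this improvement, how large it can be, and how much of it can be obtained without division.

Several lines of work are related to these questions. Convex conditions for scaled state-feedback and full-information problems go back to [4]. Blanchini [5] showed that gain-scheduled and robust state-feedback stabilizability coincide for a broad class of continuous-time systems, but not in discrete time. Obstructions to global stabilization of bilinear systems by polynomial feedback are given in [6], and rational controllers are designed by sum-of-squares methods in [6]–[8]. Parameter-dependent LMIs admit polynomial solutions of some degree [9]. Finally, the product of the unstable poles determines the sector uncertainty that a single-input linear system tolerates in quadratic stabilization [10], [11]. This is the closest result to ours, and it covers linear feedback for the special systems of Proposition 9 below. We are not aware of an earlier bound on the benefit of scheduling for general bilinear terms, multiple inputs, or a prescribed degree.

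Our contribution is threefold. First, we give an exact LMI characterization of the division-free controllers with $d$ layers that the multipliers of [1] can certify. The two designs of [1] correspond to $d=1$ and $d=\infty$. Second, we show that the worst-case ratio of the certified radii is exactly $e^{h/d}$, where $h$ depends only on the drift matrix. In particular, scheduling does not enlarge the radius if no eigenvalue lies outside the closed unit disc. Third, we show that the multipliers cost a quadratic factor in the degree. For a single input, a relative loss $\delta\le1$ requires about $h/\delta$ layers in the worst case, whereas degree $O((h+1)/\sqrt\delta)$ always suffices without them.

Section II introduces the controller classes, and Section III characterizes them by LMIs. Section IV contains the main bound, and Section V treats general polynomial feedback. Examples follow in Section VI and conclusions in Section VII.

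*Notation:* The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. For $P\succ0$, we write $\|x\|_P^2=x^\top P^{-1}x$ (note the inverse). The symbol $\dagger$ denotes the pseudoinverse and $T_d$ the Chebyshev polynomial of degree $d$. We use two elementary facts.

**(F1)** For $G,Q\succ0$, we have $XQX^\top\preceq G$ if and only if $\|X\xi\|_G\le\|\xi\|_Q$ for all $\xi$. The same holds with strict inequalities and $\xi\ne0$.

**(F2)** For $R,\Lambda\succ0$, $G=R+B\Lambda B^\top$, and $\omega=v+\Lambda B^\top G^{-1}y$,
$$\|y+Bv\|_R^2+\|v\|_\Lambda^2=\|y\|_G^2+\omega^\top(\Lambda^{-1}+B^\top R^{-1}B)\,\omega .$$

## II. BILINEAR SYSTEMS AND CERTIFIED RADII

We first state the control problem (Section II-A) and then define the radii to be compared (Section II-B).

### A. Problem setting

We consider
$$z_+=Az+B_0u+\tilde B(u\otimes z)=Az+B(z)u \tag{1}$$
with $z\in\mathbb R^N$, $u\in\mathbb R^m$, and $B(z)=B_0+\sum_{i=1}^Nz_iC_i$. Throughout, $(A,B_0)$ is stabilizable. We define
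$$\Phi(\Lambda)=\tilde B(\Lambda\otimes I_N)\tilde B^\top=\sum_{i=1}^NC_i\Lambda C_i^\top .$$

The design region is $\mathcal Z_r=\{z\in\mathbb R^N: |z|\le r\}$. Any other centered ellipsoid of fixed shape reduces to this case by a change of coordinates. We seek a feedback $u=K(z)z$ and $P\succ0$ with
$$\|(A+B(z)K(z))x\|_P<\|x\|_P\qquad\forall\, z\in\mathcal Z_r,\ x\neq0. \tag{2}$$
For continuous $K$, every sublevel set of $\|z\|_P$ contained in $\mathcal Z_r$ is then invariant and belongs to the region of attraction.

Let $\lambda_1,\lambda_2,\dots$ be the roots of the *minimal* polynomial of $A$, counted with multiplicity. We set
$$M=\prod_i\max\{1,|\lambda_i|\},\qquad h=\ln M .$$
If $A$ is cyclic or $m=1$, then $h$ is the topological entropy of $A$. In general it can be much smaller. For instance, $A=2I_N$ has $M=2$ for every $N$.

### B. Controller classes

We consider controllers with any number $\ell$ of scheduled signals,
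$$u=Hv,\qquad v=Fx+Dw\in\mathbb R^\ell, \tag{3}$$
where $x=z$ and $w=v\otimes z$ in closed loop. The successor state is
$$x_+=Ax+B_0Hv+\tilde B(H\otimes I_N)w.$$

**Definition 1.** The controller (3) is *certified on $\mathcal Z_r$ with $P\succ0$* if there is $\Sigma\succ0$ such that
$$\|x_+\|_P^2+\|v\|_\Sigma^2<\|x\|_P^2+r^{-2}\|w\|_{\Sigma\otimes I}^2\qquad\forall\,(x,w)\ne0. \tag{4}$$

This is the test of [1], applied to the repeated uncertainty $I_\ell\otimes z$ with the multiplier $r^{-2}\Sigma^{-1}$. For $w=v\otimes z$ and $z\in\mathcal Z_r$, the last term is at most $\|v\|_\Sigma^2$. Hence, (4) implies that the loop in (3) is well-posed and that (2) holds.

**Definition 2.** The controller (3) has *depth $d$* if $v$ splits into blocks $v_1,\dots,v_d$, with $w$ split accordingly, such that $v_j$ depends only on $x$ and $w_{j+1},\dots,w_d$.

A controller of depth $d$ needs no division and is a polynomial of degree at most $d$. Conversely, every such polynomial with $u(0)=0$ has a realization of depth $d$, obtained from $v_d=x$ and $v_j=w_{j+1}$. We compare three suprema in $(0,\infty]$:

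- $r_\infty$ is the supremum of all $r$ for which some controller (3) is certified.
- $r_d$ is the same supremum over controllers of depth $d$.
- $r_d^*$ is the supremum of all $r$ for which (2) holds with some $P\succ0$ and some polynomial $K$ of degree at most $d-1$.

Clearly, $r_d\le r_\infty$ and $r_d\le r_d^*$.

## III. CONTROLLER DESIGN WITH PRESCRIBED DEPTH

Next, we eliminate the controller from (4), whatever its size $\ell$.

**Theorem 3.** *Let $P\succ0$ and $r>0$.*

*(a) Some controller is certified on $\mathcal Z_r$ with $P$ if and only if there is an $m\times m$ matrix $\Lambda\succeq0$ with*
$$APA^\top+r^2\Phi(\Lambda)\prec P+B_0\Lambda B_0^\top. \tag{5}$$

*(b) Some controller of depth $d$ is certified on $\mathcal Z_r$ with $P$ if and only if there are $0=\Lambda_0\preceq\Lambda_1\preceq\dots\preceq\Lambda_d=\Lambda$ satisfying (5) and*
$$r^2\Phi(\Lambda_j)\prec P+B_0\Lambda_{j-1}B_0^\top,\qquad j=1,\dots,d. \tag{6}$$

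*Proof.* *"Only if":* Let $\Lambda=H\Sigma H^\top$. Since $Ax+\tilde B(H\otimes I)w=x_+-B_0Hv$, (F1) and (4) give
$$\|Ax+\tilde B(H\otimes I)w\|^2_{P+B_0\Lambda B_0^\top}\le\|x_+\|_P^2+\|v\|_\Sigma^2<\|x\|_P^2+r^{-2}\|w\|^2_{\Sigma\otimes I}.$$
By (F1), this is (5).

For depth $d$, factor $\Sigma=UU^\top$ with $U$ block upper triangular. Replacing $v,w$ by $U^{-1}v$ and $(U^{-1}\otimes I)w$ preserves the depth, so we may assume $\Sigma=I$. Let $H^{(j)}$ consist of the first $j$ block columns of $H$, let $v^{(j)},w^{(j)}$ consist of the first $j$ blocks of $v,w$, and put $\Lambda_j=H^{(j)}H^{(j)\top}$. If $x=0$ and $w_i=0$ for $i>j$, then $v_i=0$ for $i\ge j$. Thus,
$$\tilde B(H^{(j)}\otimes I)w^{(j)}=x_+-B_0H^{(j-1)}v^{(j-1)},$$
and the preceding argument yields (6).

*"If":* In (a), strictness allows us to assume $\Lambda\succ0$. Choose $H=I$, $\Sigma=\Lambda$, and
$$v=-\Lambda B_0^\top(P+B_0\Lambda B_0^\top)^{-1}(Ax+\tilde Bw).$$
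Then (4) follows from (F2), (F1), and (5).

In (b), we may similarly assume that $\Sigma_j=\Lambda_j-\Lambda_{j-1}\succ0$ and that (5), (6) hold for some $\bar r>r$. Define $P_0=P$ and
$$R_j=P+B_0\Lambda_{j-1}B_0^\top-\bar r^2\Phi(\Lambda_j)\succ0,\qquad P_j=R_j+B_0\Sigma_jB_0^\top .$$
Then $P_{j-1}=R_j+\bar r^2\Phi(\Sigma_j)$ and $P_d\succ APA^\top$. Starting from $y_d=Ax$, compute for $j=d,\dots,1$
$$v_j=-\Sigma_jB_0^\top P_j^{-1}y_j,\qquad y_{j-1}=y_j+B_0v_j+\tilde Bw_j, \tag{7}$$
and apply $u=\sum_jv_j$. This controller has depth $d$, and $y_0=x_+$. By (F1) and (F2),
$$\begin{aligned}\|y_{j-1}\|^2_{P_{j-1}}+\|v_j\|^2_{\Sigma_j}&\le\|y_j+B_0v_j\|_{R_j}^2+\|v_j\|^2_{\Sigma_j}+\bar r^{-2}\|w_j\|^2_{\Sigma_j\otimes I}\\&=\|y_j\|^2_{P_j}+\bar r^{-2}\|w_j\|^2_{\Sigma_j\otimes I}.\end{aligned}$$
We sum over $j$ and use $\bar r>r$ and $\|Ax\|_{P_d}<\|x\|_P$ for $x\neq0$. This gives (4) with $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_d)$. ∎

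The controllers constructed for (a), and for (b) with $d=1$, have $H=I_m$. Hence, $r_1$ and $r_\infty$ are the feasibility radii of [1, Thm. 3] and [1, Thm. 4], respectively. The additional invariance LMI in [1] can always be met by scaling $P$. These two cases are eliminations of the type used in [4], and the corner conditions (6) are in the spirit of Arveson's distance formula [12].

The recursion (7) predicts the next state and corrects the input $d$ times. Its design needs only $d$ multipliers of size $m\times m$, although a general gain of the same degree has $mN\binom{N+d-1}{d-1}$ coefficients.

## IV. THE BENEFIT OF GAIN-SCHEDULING

We now compare $r_\infty$ with $r_d$. The link is a matrix that depends on the linear part only. For a single input, the next lemma is a form of the result in [10], [11].

**Lemma 4.** *If $(A,B)$ is stabilizable and $\mu>M$, then there is $W\succ0$ with*
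$$AWA^\top\prec W+BB^\top\preceq\mu^2W. \tag{8}$$

*Proof.* Suppose first that all eigenvalues of a matrix $\hat A$ have modulus greater than one. For a vector $b$, let $W_b=\sum_{k\ge1}\hat A^{-k}bb^\top(\hat A^{-k})^\top$. The range of $W_b$ is the Krylov space $\mathcal K_b$ of $b$, and $\hat AW_b\hat A^\top=W_b+bb^\top$. Taking determinants on $\mathcal K_b$ gives
$$1+b^\top W_b^\dagger b=\det(\hat A|_{\mathcal K_b})^2. \tag{9}$$

Now choose coordinates with $A=\operatorname{diag}(A_u,A_s)$, where $A_s$ is Schur stable and the eigenvalues of $A_u$ have modulus at least one. Let $B_u$ be the corresponding block of $B$. Pick $\sigma>1$ with $\bar\mu=\sigma^NM<\mu$, and apply (9) to $\hat A=\sigma A_u$. The characteristic polynomial of $A_u|_{\mathcal K_b}$ divides the minimal polynomial of $A_u$. Hence, (9) is at most $\bar\mu^2$, which means $bb^\top\preceq(\bar\mu^2-1)W_b$.

Let $W_u$ be the sum of $W_b$ over the columns $b$ of $B_u$. Since $(A_u,B_u)$ is controllable, $W_u\succ0$, and
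$$A_uW_uA_u^\top\prec\sigma^2A_uW_uA_u^\top=W_u+B_uB_u^\top\prec\mu^2W_u.$$
Finally, take $W_s\succ0$ with $A_sW_sA_s^\top\prec W_s$. By the Schur complement, $W=\operatorname{diag}(W_u,\kappa W_s)$ satisfies (8) for large $\kappa$. ∎

The following theorem is our main result.

**Theorem 5.** *Let $(A,B_0)$ be stabilizable and $d\ge1$. For every $\tilde B$,*
$$r_d\le r_\infty\le M^{1/d}\,r_d. \tag{10}$$
*The constant is optimal for every such pair $(A,B_0)$: if $M>1$ and $\gamma<M^{1/d}$, then there is $\tilde B$ with $\gamma r_d<1\le r_\infty$.*

*Proof.* *Upper bound:* Let $P,\Lambda\succ0$ satisfy (5) at radius $r$, and let $\mu>M$. Take $W$ from Lemma 4 for $B=B_0\Lambda^{1/2}$, and define
$$t=\mu^{-1/d},\qquad P'=t^2P+(1-t^2)W,\qquad \Lambda_j=\alpha_j\Lambda,\qquad\alpha_j=\frac{t^{-2j}-1}{\mu^2-1}.$$
Then $0=\alpha_0<\dots<\alpha_d=1$. Adding $t^2$ times (5) to $1-t^2$ times the first inequality in (8) gives (5) for $P'$ at radius $tr$.

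Further, $t^2\alpha_j=\alpha_{j-1}+(1-t^2)/(\mu^2-1)$. Thus, (5) and the second inequality in (8) yield
$$\begin{aligned}(tr)^2\Phi(\Lambda_j)&\prec t^2\alpha_j(P+BB^\top)\\&\preceq t^2P+\alpha_{j-1}BB^\top+\frac{1-t^2}{\mu^2-1}BB^\top\\&\preceq P'+B_0\Lambda_{j-1}B_0^\top .\end{aligned}$$
This is (6), so $r_d\ge\mu^{-1/d}r$. Letting $\mu\to M$ and $r\to r_\infty$ proves (10).

*Optimality:* See Appendix A. ∎

The bound involves neither the bilinear term, nor the number of inputs, nor the shape of the design region. If all eigenvalues of $A$ lie in the closed unit disc, then $r_1=r_\infty$. If $A=e^{T_sA_c}$ stems from sampling, then $h=O(T_s)$, so the benefit of scheduling vanishes at least linearly in the sampling time. This is a quantitative counterpart of the continuous-time equivalence in [5].

**Remark 6.** The proof changes the Lyapunov matrix. To keep it, take $W=P$, which satisfies (8) whenever $B_0\Lambda B_0^\top\preceq(\mu^2-1)P$. For any such $\mu>1$, the region of attraction of the rational controller, scaled by $\mu^{-1/d}$, is therefore certified at depth $d$. Example 11 shows that this $\mu$ cannot be replaced by a function of $M$.

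## V. POLYNOMIAL FEEDBACK BEYOND THE MULTIPLIER CLASS

The test (4) is also valid for complex $z$. In this section, we exploit that the state is real, in analogy to the Chebyshev acceleration of iterative solvers [13]. We first determine how accurately the division in the rational controller has to be carried out.

Let $P,\Lambda\succ0$ satisfy (5) at radius $r$, and rescale the input so that $\Lambda=I$. Let $v=Fx+Dw$ be the controller from the proof of Theorem 3(a), and put $S(z)=D(I_m\otimes z)$. Setting $x=0$ in (4) shows that $\|D\|\le1/r$. Hence, $\|S(z)\|\le|z|/r$ for all $z\in\mathbb C^N$.

**Lemma 7.** *Let $\mu>M$ and $0<t<1$. If a real $m\times m$ polynomial matrix $q$ of degree at most $d-1$ satisfies*
$$|(I-S(z))q(z)\eta-\eta|\le\frac{1-t}{\mu}\,|q(z)\eta|\qquad\forall\,\eta\in\mathbb R^m,\ z\in\mathcal Z_{tr}, \tag{11}$$
*then $r_d^*\ge tr$.*

*Proof.* Take $W$ from Lemma 4 for $B=B_0$, and let $P'=tP+(1-t)W$. Split $x\ne0$ into $\xi=tPP'^{-1}x\neq0$ and $e=(1-t)WP'^{-1}x$, so that
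$$\|x\|_{P'}^2=\frac{\|\xi\|_P^2}{t}+\frac{\|e\|_W^2}{1-t}.$$
Define
$$f=-B_0^\top(W+B_0B_0^\top)^{-1}Ae,\qquad\eta=F\xi+f,\qquad u=q(z)\eta .$$
Then $u=K(z)x$ with $K$ of degree at most $d-1$. With $w=u\otimes z$ and $v=F\xi+Dw$, the successor state is $x_+=\xi_++e_+$, where
$$\xi_+=A\xi+B_0v+\tilde Bw,\qquad e_+=Ae+B_0(u-v).$$

For $z\in\mathcal Z_{tr}$, inequality (4) gives
$$\|\xi_+\|_P^2+|v|^2<\|\xi\|_P^2+t^2|u|^2 .$$
Next, let $\omega=u-v-f=(I-S(z))u-\eta$. By (F2), (8), and (11),
$$\|e_+\|_W^2+|u-v|^2\le\|e\|_W^2+\mu^2|\omega|^2\le\|e\|_W^2+(1-t)^2|u|^2 .$$
We divide these inequalities by $t$ and $1-t$, respectively, and add them. By (F1),
$$\|x_+\|_{P'}^2\le\frac{\|\xi_+\|_P^2}{t}+\frac{\|e_+\|_W^2}{1-t},\qquad|u|^2\le\frac{|v|^2}{t}+\frac{|u-v|^2}{1-t}.$$
Hence, $\|x_+\|_{P'}<\|x\|_{P'}$, which is (2) on $\mathcal Z_{tr}$. ∎

**Theorem 8.** *Let $(A,B_0)$ be stabilizable and $d\ge1$. For every $\tilde B$,*
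$$r_\infty\le\cosh(\chi/d)\,r_d^*,$$
*where one may take*

*(a) $\chi=h+2\ln(3h+9)$ if $m=1$;*

*(b) $\chi=2h+4+2(n+1)\ln(d^2+2)$, with $n=\min\{N,m^2\}$, for any $m$.*

*Proof.* It suffices to verify (11) for $\mu=1.2M$ and $t=1/\cosh(\chi/d)$, for each $r<r_\infty$. Part (b) is proved in Appendix B.

For (a), $s=S(z)$ is a scalar in $[-t,t]$. Let $\beta=\chi/d$, $\Theta=T_{d+1}(1/t)-1$, and $a=(d+1)^2(1/t-1)$. We use the Fejér-type polynomial
$$p(s)=\frac{(1-t)\,(1-T_{d+1}(s/t))}{(t-s)\,\Theta}.$$
It has degree $d$ and $p(1)=1$, so $q=(1-p)/(1-s)$ is a polynomial of degree $d-1$.

On $[-1,1]$, we have $|T_{d+1}|\le1$ and $|T_{d+1}'|\le(d+1)^2$. On $[-t,t]$, this gives $0\le p\le a/\Theta$ and $(t-s)p\le2(1-t)/\Theta$, and therefore
$$(1-s)p\le(1-t)(2+a)/\Theta .$$
Condition (11) follows from $\mu(1-s)p\le(1-t)(1-p)$, and thus from $\mu(2+a)\le\Theta-a$. For this, it is enough that
$$T_{d+1}(1/t)\ge\mu(3+2a). \tag{12}$$

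Now $T_{d+1}(1/t)=\cosh(\chi+\beta)\ge e^\beta e^\chi/2=4.5\,e^\beta M(h+3)^2$, while
$$2a=e^\beta\big((d+1)(1-e^{-\beta})\big)^2\le e^\beta(\chi+1)^2 .$$
Moreover, $\chi+1\le1+2\ln9+5h/3\le1.8(h+3)$. Hence, $3+2a\le3.6\,e^\beta(h+3)^2$, and (12) follows. ∎

For a fixed system with $r_\infty<\infty$, the relative loss is therefore $O(d^{-2})$ for $m=1$ and $O(d^{-2}\ln^2d)$ in general. The next result computes all three radii for one class of systems.

**Proposition 9.** *Let $m=1$, $M>1$, and $B(z)=(1+c^\top z)B_0$ with $c\ne0$. Then*
$$r_\infty=\frac1{|c|},\qquad r_d=\frac{r_\infty}{M^{1/d}},\qquad r_d^*=\frac{r_\infty}{\cosh(d^{-1}\operatorname{arcosh}M)}.$$

*Proof.* By scaling, let $|c|=1$, so that $\Phi(\Lambda)=\Lambda B_0B_0^\top$. Then (5) is feasible exactly for $r<1$, by Lemma 4 and since $A$ is unstable. The bound (13) in Appendix A with $\varepsilon=0$ gives $r_d\le M^{-1/d}$, and Theorem 5 gives equality.

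Suppose $r<1$ and $T_d(1/r)>M$. Since $r_1=1/M$, there are $K_0$ and $P$ such that $A+(1+\delta)B_0K_0$ is a strict contraction in $\|\cdot\|_P$ for all $|\delta|\le1/T_d(1/r)$. Define the polynomial $q$ by
$$(1+s)q(s)=1-T_d(-s/r)/T_d(1/r).$$
Then $K(z)=q(c^\top z)K_0$ satisfies (2).

Conversely, let (2) hold with $K$ of degree at most $d-1$. Choose a surjective $\Pi$ with $\Pi A=\hat A\Pi$, where $\hat A$ is the block of $A$ with the eigenvalues of modulus greater than one. Let $\hat P=\Pi P\Pi^\top$ and $J=P\Pi^\top\hat P^{-1}$. With respect to $\|\cdot\|_P$ and $\|\cdot\|_{\hat P}$, the map $\Pi$ is a contraction and $J$ is an isometry, and $\Pi J=I$. Hence,
$$\hat A+(1+s)\,\Pi B_0K(sc)J$$
is a strict contraction for $|s|\le r$.

The second term has rank at most one, so the determinant is a polynomial of degree at most $d$ in $s$. Its modulus is below one on $[-r,r]$. At $s=-1$ it equals $|\det\hat A|=M$, because $\hat A$ is cyclic. Thus $r<1$, and the extremal property of Chebyshev polynomials [14] gives $T_d(1/r)\ge M$. ∎

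Since $\operatorname{arcosh}M\ge h$, the coefficient of $h$ in Theorem 8(a) cannot be improved. Proposition 9 also shows that the multipliers are conservative at every depth $d\ge2$, already for a single input. This holds although they describe the uncertainty set exactly [1, Prop. 2].

## VI. EXAMPLES

We first apply the results to the systems of [1] and then show their limits. All values are obtained in closed form.

**Example 10.** The scalar system $z_+=z+(z+1)u$ has $M=1$. Theorem 5 thus explains why both designs reach the same region in [1].

The cattle model of [1] has
$$A=\begin{bmatrix}1&0.01\\0&1.13\end{bmatrix},\qquad B(z)=\Big(1-\frac{13z^1+z^2}{7.8}\Big)\begin{bmatrix}0\\-0.078\end{bmatrix}.$$
Here $M=1.13$, and Proposition 9 gives $r_\infty^2=7.8^2/170\approx0.3579$ together with the following values.

| $d$ | 1 | 2 | 3 |
|---|---|---|---|
| $r_d^2$ | 0.2803 | 0.3167 | 0.3299 |
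| $(r_d^*)^2$ | 0.2803 | 0.3360 | 0.3479 |

The values $0.28$ and $0.35$ reported in [1] agree with $r_1^2$ and $r_\infty^2$ truncated to two digits. This model therefore attains the largest improvement possible for its drift matrix.

**Example 11.** Consider
$$z^1_+=z^2,\qquad z_+^2=z^1+(1+z^2)u,$$
for which $M=1$. For $L\ge1$, let $P=\operatorname{diag}(L^2,1/4)$ and take $\mathcal E_L=\{z:\|z\|_P\le1\}$ as the design region. In the original coordinates, (5) becomes
$$\operatorname{diag}(1/4,\;L^2+\Lambda/4)\prec\operatorname{diag}(L^2,\;1/4+\Lambda),$$
which holds for large $\Lambda$. Hence, all of $\mathcal E_L$ is a certified region of attraction under rational feedback.

Now fix $d$ and $\kappa\in(0,1]$, and let $\kappa L>4$. Suppose a polynomial feedback of degree at most $d$ has an invariant centered ellipsoid $\mathcal E\supseteq\kappa\mathcal E_L$ within its region of attraction. The point $(-1,-1)$ is an equilibrium for every input, so it is not in $\mathcal E$. If $(s,-1)\in\mathcal E$, then $\mathcal E$ contains its successor $(-1,s)$ and their midpoint $\frac{s-1}{2}(1,1)$. This forces $|s-1|<2$.

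Thus, the slice of $\mathcal E$ at $z^2=-1$ has length at most $4$. A point of $\mathcal E$ with $|z^2|\ge2$ would, by symmetry and convexity, make this length at least $\kappa L$. Hence, $|z^2|<2$ on $\mathcal E$.

Consequently, the polynomial $\kappa L/2+(1+s)\,u(\kappa L/2,s)$ is bounded by $2$ for $|s|\le\kappa/4$. It has degree at most $d+1$ and equals $\kappa L/2$ at $s=-1$, so $\kappa L\le4T_{d+1}(4/\kappa)$. This fails for large $L$. Scheduling can therefore enlarge the ellipsoidal region of attraction without bound, even when it does not enlarge the design radius.

## VII. CONCLUSION

In this paper, we quantified the benefit of gain-scheduling for quadratic stabilization of discrete-time bilinear systems on centered ellipsoidal design regions. We characterized the certifiable controllers of depth $d$ by LMIs and showed that rational feedback enlarges their radius by at most the optimal factor $M^{1/d}$. General polynomial controllers approach the rational radius at a quadratic rate, up to logarithmic factors for multiple inputs.

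We do not know whether the dimension and the logarithm can be removed from Theorem 8(b). Design regions that are not centered and performance objectives are further directions for future work.

## APPENDIX

### A. Proof of optimality in Theorem 5

We may assume $m\le N$. Otherwise, an orthogonal change of inputs makes the last $m-N$ columns of $B_0$ zero, and we choose the same columns of every $C_i$ to be zero. The proof has three steps.

1\) *Construction.* Choose a surjective $\Pi$ with $\Pi A=\hat A\Pi$, where $\hat A$ is the block of $A$ with the eigenvalues of modulus greater than one. With $\hat B=\Pi B_0$, the pair $(\hat A,\hat B)$ is controllable. Hence, $p(\hat A)\hat B\ne0$ for each of the finitely many proper monic divisors $p$ of the minimal polynomial of $\hat A$. There is thus a unit vector $g$ such that none of the matrices $p(\hat A)$ annihilates $b=\hat Bg$.

By (9), $b^\top W_b^\dagger b=M^2-1$. The vector $\psi=W_b^\dagger b/\sqrt{M^2-1}$ therefore satisfies
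$$\psi^\top W_b\psi=1,\qquad(\psi^\top b)^2=M^2-1.$$
For $\varepsilon>0$, let $\Gamma=gg^\top+\varepsilon I$. Define $C_i=B_0g\,e_i^\top\Gamma^{-1/2}$ for $i\le m$, where $e_i$ is the $i$-th unit vector, and $C_i=0$ for $i>m$. With $\tau(\Lambda)=\operatorname{tr}(\Gamma^{-1}\Lambda)$, every $\Lambda\succeq0$ satisfies
$$\Phi(\Lambda)=\tau(\Lambda)B_0gg^\top B_0^\top,\qquad\Lambda\preceq\tau(\Lambda)\Gamma .$$

2\) *Lower bound on $r_\infty$.* Since $\tau(gg^\top)<1$, the matrix $\Lambda=gg^\top+\delta I$ has $\tau(\Lambda)\le1$ for small $\delta>0$. Then $B_0\Lambda B_0^\top-\Phi(\Lambda)\succeq\delta B_0B_0^\top$. Lemma 4 with $B=\sqrt\delta B_0$ provides a solution of (5) at $r=1$, so $r_\infty\ge1$.

3\) *Upper bound on $r_d$.* Let (5) and (6) hold at radius $r$, and put $\tau_j=\tau(\Lambda_j)$ and $\hat P=\Pi P\Pi^\top$. As $A$ is unstable, $\Lambda_d\ne0$, and we scale so that $\tau_d=1$. Then (5) implies
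$$\hat A\hat P\hat A^\top\preceq\hat P+(1-r^2)bb^\top+\varepsilon\hat B\hat B^\top .$$
Multiplying repeatedly by $\hat A^{-1}$ and its transpose gives
$$\hat P\preceq(1-r^2)W_b+\varepsilon\hat W,\qquad\hat W=\sum_{k\ge1}\hat A^{-k}\hat B\hat B^\top(\hat A^{-k})^\top .$$
Together with (6) and $\tau_{j-1}\le1$, this yields
$$r^2\tau_jbb^\top\preceq(1-r^2)W_b+\tau_{j-1}bb^\top+\varepsilon(\hat W+\hat B\hat B^\top).$$

We evaluate this inequality at $\psi$. Let $\phi_j=1+(M^2-1)\tau_j\ge1$ and $c_0=\psi^\top(\hat W+\hat B\hat B^\top)\psi$, which does not depend on $\varepsilon$. We obtain
$$r^2\phi_j\le\phi_{j-1}+c_0\varepsilon\le(1+c_0\varepsilon)\phi_{j-1}.$$
Since $\phi_0=1$ and $\phi_d=M^2$, it follows that
$$r_d\le\sqrt{1+c_0\varepsilon}\;M^{-1/d}. \tag{13}$$
Choosing $\varepsilon$ small proves the claim. For $m=1$, step 3 remains valid with $\varepsilon=0$. ∎

### B. Proof of Theorem 8(b)

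The linear map $S$ depends only on the orthogonal projection of $z$ onto a subspace of dimension $n$. For $z\in\mathcal Z_{tr}$, we can thus write $S(z)=t\hat S(\theta)$. Here, $\theta\in\mathbb R^n$ is linear in $z$ with $|\theta|\le1$, and $\hat S$ is linear with $\|\hat S(\zeta)\|\le|\zeta|$ on $\mathbb C^n$. Let $\beta=\chi/(2d)$, so that $t=1/\cosh2\beta$.

1\) *Powers of a linear form.* We adapt the truncation of monomials from [16]. Fix a unit vector $\zeta\in\mathbb C^n$ and a real plane containing its real and imaginary parts, embedding $\mathbb R$ in $\mathbb R^2$ if $n=1$. Identify the projection of $\theta$ onto this plane with $\nu\in\mathbb C$, $|\nu|\le1$. Then
$$s=\zeta^*\theta=a\nu+b\bar\nu,\qquad|a|^2+|b|^2=\tfrac12,\qquad ab=\tfrac14\overline{\zeta^\top\zeta}$$
for suitable $a,b\in\mathbb C$.

For $|\nu|=1$, expand $s^k=\sum_j\binom kj(a\nu)^j(b\bar\nu)^{k-j}$. The sum of the terms with $|2j-k|<d$ is symmetric in $a\nu$ and $b\bar\nu$. It is therefore a polynomial $p_k(s,ab)$ of degree less than $d$ in $s$. The remaining terms are bounded in total by
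$$e^{-\beta d}\Big[(|a|e^\beta+|b|e^{-\beta})^k+(|a|e^{-\beta}+|b|e^\beta)^k\Big]\le2e^{-\chi/2}\,t^{-k/2},$$
where we used the Cauchy–Schwarz inequality. The disc $|\nu|\le1$ is mapped onto a possibly degenerate solid ellipse. By the maximum principle in $s$, the bound on $|s^k-p_k(s,ab)|$ holds for all $|\nu|\le1$.

2\) *The resolvent.* Every homogeneous polynomial $f$ of degree $k$ on $\mathbb C^n$ satisfies
$$f(\theta)=\binom{n+k-1}{k}\int(\zeta^*\theta)^kf(\zeta)\,d\zeta,$$
where $d\zeta$ is the uniform probability measure on the complex unit sphere [15, Ch. 3]. We apply this to $f=\hat S^k$, replace $(\zeta^*\theta)^k$ by $p_k$, sum with weights $t^k$, and take real parts. This gives a real polynomial matrix $q$ of degree at most $d-1$ with
$$\|q-(I-S)^{-1}\|\le2e^{-\chi/2}\sum_{k\ge0}\binom{n+k-1}{k}t^{k/2}=\frac{2e^{-\chi/2}}{(1-\sqrt t)^{n}}$$
on $\mathcal Z_{tr}$.

3\) *Verification of (11).* Since $\chi\ge2$, we have $1/t\ge1+2/d^2$. Hence,
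$$1-\sqrt t\ge\frac{1-t}{2}\ge\frac1{d^2+2}.$$
Using $\|I-S\|\le2$ and the value of $\chi$, we obtain
$$\|(I-S)q-I\|\le\frac{4e^{-2}}{M(d^2+2)}\le\frac{2e^{-2}(1-t)}{M}\le\frac{1-t}{3\mu}.$$
In particular, $|\eta|\le2|q\eta|+|\eta|/3$, that is, $|\eta|\le3|q\eta|$. Together with the last display, this gives (11). ∎
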